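\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\U}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\e}{\mathbf e}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Set Complement Generalizes Without Constant Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Set Complement Task, a model reads distinct tokens from a vocabulary of size $v$ and must predict the uniform distribution on the remaining ones. Zs\'amboki et al.\ gave dimension bounds and a length generalization theorem for one attention head with constant attention and exactly equal logits on the legal tokens. We remove these three restrictions. For any number $H$ of heads with arbitrary attention, the embedding dimension and the total value dimension are both at least $v-1$, even if a relative logit error of order $1/v$ is allowed. Uniformity extends from lengths up to $H+1$ to all lengths, and we find the exact worst-case amplification of errors. Under a balance condition, the logit margin extends from lengths up to $H+2$. Its worst-case decay in the length $s$ is $1/s$ for one head and $1/s^2$ for two or more. Our balance condition replaces the original one, which we show no model can satisfy. Finally, we prove that normalizing the output of a head with a well-conditioned readout improves the decay to $1/\sqrt s$. Both length thresholds and all three exponents are optimal.
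\end{abstract}

\section{Introduction}

An agent that plays a board game has to know which squares are still free. If it samples its moves, it should also have no accidental preference among them. We would like both abilities to last to the end of the game, even when training has shown only the opening.

\citet{zsamboki} isolate this problem as the Set Complement Task, which we recall in Subsection~\ref{sec:task}. Their Theorem~4.2 concerns a single attention head with constant attention. It states that solving the task on lengths 1 and 2 requires embedding and value dimensions at least $v-1$. It also states that, under a balance criterion, a logit margin $C$ on these lengths yields a margin $2C/s$ at length $s$.

The hypotheses are restrictive. A transformer usually has several heads, its attention depends on the tokens, and its logits are never exactly tied. There is a further difficulty: as we show in Proposition~\ref{prop:vacuous}, the balance criterion contradicts the other hypotheses. As stated, the length generalization clause therefore applies to no model.

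Our main result, Theorem~\ref{thm:main}, allows any number of heads, arbitrary attention, and approximate ties. It retains both dimension bounds, and it gives length generalization under a condition that many models satisfy. None of its bounds depends on the size of the weights. Theorem~\ref{thm:sharp} supplies matching examples. These show an effect that a single head cannot exhibit: with two heads, a balanced model can lose its margin quadratically fast.

\citet{zsamboki} also hypothesize that normalizing the attention output counteracts the loss of margin, and they support this with experiments. In Subsection~\ref{sec:norm} we prove a quantitative form of their hypothesis. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\caption{Worst-case margin at length $s$ for balanced models that solve the task, with exact ties, up to a fixed length. The last row assumes a bounded condition number and a negligible RMSNorm $\epsilon$.}
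\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Model & Task solved up to length & Margin\\
\midrule
One head, constant attention & $2$ & $\Theta(s^{-1})$\\
One head, arbitrary attention & $3$ & $\Theta(s^{-1})$\\
$H\ge2$ heads, arbitrary attention & $H+2$ & $\Theta(s^{-2})$\\
One normalized head, arbitrary attention & $3$ & $\Theta(s^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\emph{Length Generalization} has been proved for an idealized inference procedure by \citet{huang}. \citet{izzo} give quantitative bounds by simulating a long input with a short one. Their training lengths depend on the parameter norms. Our margin bounds also compare an input with a short subsequence, but the structure of the task lets us use lengths that depend only on $H$. \citet{kim} recover an $H$-head layer from exact queries of length at most $2H+1$, where the learner chooses the token vectors. Here the vocabulary is fixed and the parameters need not be identifiable. The closest result remains that of \citet{zsamboki}, and we know of no later strengthening of it.

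\emph{Head Complexity} asks how many heads a function requires. Clearing the softmax denominators of $H$ heads produces a polynomial of degree $H$, and partial fractions reverse this step. Both ideas appear in \citet{rajaraman} and \citet{viswanathan}. The first is also used by \citet{opazo}, who obtains a feature rank bound from inputs of length $H+2$. We borrow these tools for Theorems~\ref{thm:main}(c) and~\ref{thm:sharp}(b), together with the symmetrization method of \citet{minsky}. Because the denominators increase when tokens are added, they yield an exact error bound that is free of the weights.

\emph{Attention Dispersion}, the loss of influence of each token on long inputs, was analyzed by \citet{hahn} and \citet{velickovic}. Normalization restores confidence in the constructions of \citet{chiang}, and \citet{li} apply it to attention outputs to counter their vanishing variance. \citet{shaffy} determine how its placement affects the parameter norms needed for counting. Our Theorem~\ref{thm:norm} is a guarantee for every normalized head that satisfies its hypotheses.

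The \emph{Softmax Bottleneck} \citep{yang} is the restriction that a small embedding dimension places on output distributions. Rank bounds for perturbed identity matrices \citep{alon} give nearly tight orders of magnitude for the related problem of storing and reading features linearly \citep{garg}. We seek the exact dimension, and the last unit of total value dimension requires a separate sign argument (Lemma~\ref{lem:sign}).

\section{Preliminaries}

\subsection{The Set Complement Task}\label{sec:task}

The vocabulary is $\V=\{1,\dots,v\}$, where $v\ge4$. An \emph{input} is a sequence $\mathbf t=(t_1,\dots,t_s)$ of distinct tokens with $1\le s<v$. We call $t_s$ its \emph{last token} and $t_1,\dots,t_{s-1}$ its \emph{earlier tokens}. These tokens are \emph{present}, and all others are \emph{absent}. The target is the uniform distribution on the absent tokens.

Vectors are rows, $\e_t$ is a standard basis vector, and $\mathbf M_t$ is row $t$ of a matrix $\mathbf M$. Softmax depends only on the differences
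\[
\nabla_{ut}\,\y=y_u-y_t
\]
of a logit vector $\y\in\R^v$. We write $\y\equiv\y'$ if $\y-\y'$ is a multiple of the all-ones vector $\mathbf 1$.

\subsection{Minimal Transformers with Several Heads}\label{sec:model}

We use the one-layer, attention-only architecture of \citet{zsamboki}, without positional encodings, and give it $H\ge1$ heads. It has an embedding $\mathbf E\in\R^{v\times d}$ and an unembedding $\U\in\R^{d\times v}$. Head $h$ has parameters $\W^h_Q,\W^h_K\in\R^{d\times d_k}$, $\W_V^h\in\R^{d\times d_v^h}$ and $\W_O^h\in\R^{d_v^h\times d}$. Put
\[
\B=\mathbf E\U,\qquad
\D^h=\mathbf E\W_V^h\W_O^h\U,\qquad
\mathbf A^h=\exp\bigl(\mathbf E\W_Q^h(\mathbf E\W_K^h)^T/\sqrt{d_k}\bigr),
\]
where the exponential is entrywise. On an input $\mathbf t$ with last token $q$ and set of tokens $S$, the logit vector is
\begin{equation}\label{eq:model}
f(\mathbf t)=f_q(S)=\B_q+\sum_{h=1}^H\frac1{Z_h(S)}\sum_{r\in S}a^h_{q,r}\D^h_r,
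\qquad Z_h(S)=\sum_{r\in S}a^h_{q,r}.
\end{equation}
The \emph{total value dimension} is $\sum_hd_v^h$. Attention is \emph{constant} if all $a^h_{q,r}$ equal $1$. When $H=1$, we drop the index $h$.

Any $v\times v$ matrices $\B,\D^h$ and entrywise positive $\mathbf A^h$ come from such a model. Indeed, take $d=2v$, $d_k=d_v^h=v$, and
\[
\mathbf E=(\I\,|\,\mathbf 0),\quad
\U=\binom{\B}{\I},\quad
\W_V^h=\binom{\D^h}{\mathbf 0},\quad
\W_O^h=(\mathbf 0\,|\,\I),\quad
\W_Q^h=\binom{\sqrt v\log\mathbf A^h}{\mathbf 0},\quad
\W_K^h=\binom{\I}{\mathbf 0}.
\]
We may thus specify examples by $\B$, $\D^h$ and $\mathbf A^h$.

\section{Theoretical Analysis}

Throughout, $C>0$ and $\delta\ge0$. At length $s$, we say that the model has
\begin{itemize}
\item \emph{margin $C$} if $\nabla_{ut}f(\mathbf t)>C$ for every input of length $s$, every absent $u$ and every present $t$;
\item \emph{spread at most $\delta$} if $|\nabla_{ux}f(\mathbf t)|\le\delta$ for every input of length $s$ and all absent $u,x$;
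\item \emph{precision $(C,\delta)$} if it has both properties.
\end{itemize}
We call the differences in the first item \emph{gaps} of the token $t$. A property holds \emph{up to length $\ell$} if it holds at lengths $1,\dots,\ell$. Precision $(C,0)$ is what \citet{zsamboki} call precision $C$.

\subsection{Balanced Models}

Theorem~4.2(c) of \citet{zsamboki} assumes precision $(C,0)$ up to length 2, together with the criterion $\nabla_{ut}f((t))<2C$ for all $u\ne t$. These assumptions are incompatible.

\begin{proposition}\label{prop:vacuous}
If a one-head model with constant attention has precision $(C,0)$ up to length $2$, then $\nabla_{ut}f((t))>2C$ for all $u\ne t$.
\end{proposition}

\begin{proof}
Take $r\notin\{t,u\}$. By \eqref{eq:model}, we have $f((t))+f((r))=f((t,r))+f((r,t))$. Apply $\nabla_{ut}$. The second term on the left vanishes, and each term on the right exceeds $C$.
\end{proof}

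We call a model \emph{balanced} if it satisfies the following two conditions:
\begin{align}
\nabla_{ut}\D^h_t&\ge\nabla_{ut}\D^h_r
&&\text{for all $h$ and all distinct $t,r,u$},\tag{B1}\label{B1}\\
\nabla_{uq}\Bigl(\B_q+\sum_h\D^h_{r_h}\Bigr)&\ge0
&&\text{for all $u\ne q$ and all $r_1,\dots,r_H\notin\{q,u\}$}.\tag{B2}\label{B2}
\end{align}
The first says that a head suppresses $t$ at least as much by attending to $t$ as by attending to a third token. The second says that the last token is not promoted when all heads look away from it. Neither restricts the attention weights.

For one head, \eqref{B1} follows from precision $(C,\delta)$ up to length 2 whenever $\delta\le C$. This is because $\D_t-\D_r$ is a positive multiple of $f((t,r))-f((r))$. If attention is also constant, then $\B_q+\D_r=2f((r,q))-f((q))$, so \eqref{B2} reads
\[
\nabla_{uq}f((q))\le2\,\nabla_{uq}f((r,q)).
\]
This is the original criterion, in non-strict form, with $C$ replaced by the actual gap at length 2.

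\begin{example}\label{ex:balanced}
Suppose that $\B_t\equiv-\beta_t\e_t$ and $\D^h_t\equiv-w^h_t\e_t$, where $\beta_t,w^h_t\ge0$ and $\sum_hw_t^h>0$ for all $t$. Whatever the attention, the model is balanced, and it has spread $0$ and positive gaps at all lengths. The hardcoded solution of \citet[Example~4.1]{zsamboki} is of this form. It has $d=d_v=v-1$ and precision $(C,0)$ at all lengths.
\end{example}

\subsection{Dimension Bounds and Length Generalization for Arbitrary Attention}

For $s\ge\ell\ge H+1$, define the extrapolation constant
\[
\Lambda_H(\ell,s)=\max\bigl\{p(s):p\in\R[x],\ \deg p\le H,\ |p(j)|\le1\text{ for }j=1,\dots,\ell\bigr\}.
\]
For example, $\Lambda_1(\ell,s)=(2s-\ell-1)/(\ell-1)$. In general,
\begin{equation}\label{eq:Lambda}
\Bigl(\frac{s-1}{\ell-1}\Bigr)^H\le\Lambda_H(\ell,s)\le\Bigl(4e\,\frac{s-1}{\ell-1}\Bigr)^H.
\end{equation}

\begin{theorem}\label{thm:main}
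Let $f$ be a model with $H$ heads and arbitrary attention.

\smallskip\noindent
(a) If $f$ has precision $(C,\delta)$ at length $1$ and $(\lfloor v/2\rfloor-1)\delta\le C$, then $\rank(\B+\sum_h\D^h)\ge v-1$. Hence $d\ge v-1$.

\smallskip\noindent
(b) If $f$ has precision $(C,\delta)$ up to length $2$ and $7v\delta\le C$, then $\sum_h\rank\D^h\ge v-1$. Hence the total value dimension is at least $v-1$.

\smallskip\noindent
In the remaining parts, let $\ell<s<v$ and $\tau=\lfloor(\ell-2)/H\rfloor/(s-2)$.

\smallskip\noindent
(c) If $f$ has spread at most $\delta$ up to length $\ell\ge H+1$, then it has spread at most $\Lambda_H(\ell,s)\delta$ at length $s$.

\smallskip\noindent
(d) If $f$ is balanced and has precision $(C,\delta)$ up to length $\ell\ge H+2$, then at length $s$ it has margin
\[
\tau^2(C-\delta)-\Lambda_H(\ell,s-1)\,\delta.
\]

\noindent
(e) Suppose that $H=1$, that \eqref{B2} holds, and that $f$ has precision $(C,\delta)$ up to length $\ell$. If $\ell\ge3$, then at length $s$ it has margin
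\[
\tau C-2(1-\tau)\delta,
\]
provided this number is nonnegative. If $\ell=2$ and attention is constant, then at length $s$ it has margin $\bigl(2C-3(s-2)\delta\bigr)/s$.
\end{theorem}

The theorem and \eqref{eq:Lambda} are proved in Appendix~\ref{app:main}. Taking $H=1$, constant attention and $\delta=0$ recovers all three conclusions of the original theorem, with \eqref{B2} as the balance criterion. Example~\ref{ex:balanced} shows that the dimension bounds are attained.

\subsection{The Thresholds and Rates are Optimal}

\begin{theorem}\label{thm:sharp}
(a) If $(\lfloor v/2\rfloor-1)\delta>C$, then some one-head model with $d=d_v=v-2$ has precision $(C,\delta)$ at length $1$. If $(\lfloor v/2\rfloor-4)\delta>4C$, then it has this precision up to length $2$.

\smallskip\noindent
(b) Let $H+1\le\ell<s\le v-2$ and $\delta>0$. Among $H$-head models with precision $(C,\delta)$ up to length $\ell$, the spread at length $s$ comes arbitrarily close to $\Lambda_H(\ell,s)\delta$. Also, whenever $v\ge H+3$, an $H$-head model with precision $(C,0)$ up to length $H$ can have arbitrarily large spread at length $H+1$.

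\smallskip\noindent
(c) If $v\ge H+3$, a balanced $H$-head model with precision $(C,0)$ up to length $H+1$ can have an arbitrarily small positive gap at length $H+2$.

\smallskip\noindent
(d) Let $3\le\ell<s<v$. A balanced $H$-head model with precision $(C,0)$ up to length $\ell$ can have a gap at length $s$ arbitrarily close to
\[
\frac{\ell-2}{s-2}\,C\quad\text{if }H=1,\qquad\qquad
\frac{\ell(\ell-1)}{s(s-1)}\,C\quad\text{if }H\ge2.
\]

\noindent
(e) Let $2\le\ell\le v-2$. A model with precision $(C,0)$ up to length $\ell$ can have a zero gap at length $\ell+1$. This happens for a one-head model satisfying \eqref{B1}, and for a two-head model satisfying \eqref{B2}.
\end{theorem}

The constructions are in Appendix~\ref{app:sharp}. In particular, the tolerance in Theorem~\ref{thm:main}(a) is exact, the tolerance in Theorem~\ref{thm:main}(b) has the right order, and neither balance condition can be omitted.

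\subsection{Normalization Halves the Exponent}\label{sec:norm}

We now take one head and apply RMSNorm \citep{zhang} to its output, as proposed in \citet[Subsection~4.3]{zsamboki}. Let $\z_t=\mathbf E_t\W_V\W_O$. Absorb the gain, the factor $\sqrt d$ and the unembedding into a matrix $\U'$, and rescale the stabilizer $\epsilon>0$ accordingly. The model becomes
\begin{equation}\label{eq:norm}
f_q(S)=\B_q+\frac{\bar\z\,\U'}{\sqrt{\|\bar\z\|^2+\epsilon}},
\qquad
\bar\z=\frac1{Z(S)}\sum_{r\in S}a_{q,r}\z_r,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We set $\D_t=\z_t\U'$ and read \eqref{B2} with this matrix.

Two quantities enter the bound. Let $\Pi$ be the orthogonal projection of $\R^v$ onto $\mathbf 1^\perp$. Let $\sigma_-$ and $\sigma_+$ be the least and greatest values of $\|\z\U'\Pi\|$ over unit vectors $\z$ in the span of the $\z_t$. The \emph{condition number} of the readout is $\kappa=\sigma_+/\sigma_-$. We also let $\eta$ be the largest value of $\epsilon/(\|\bar\z\|^2+\epsilon)$ over inputs of length $\ell$.

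\begin{theorem}\label{thm:norm}
Suppose that the model \eqref{eq:norm}, with arbitrary attention, has precision $(C,0)$ up to length $\ell\ge2$.

\smallskip\noindent
(a) There are $w_t>0$ and $\beta_t\in\R$ with $\D_t\equiv-w_t\e_t$ and $\B_t\equiv-\beta_t\e_t$ for all $t$. Consequently the spread is $0$ at every length, and $d,d_v\ge v-1$. If $d_v=v-1$, then $\kappa$ is finite.

\smallskip\noindent
(b) Suppose also that \eqref{B2} holds and $\kappa$ is finite. Let $3\le\ell<s<v$ and $\tau=(\ell-2)/(s-2)$. Then at length $s$ the model has margin
\[
\frac{\sqrt\tau\,C}{\sqrt{\kappa^2+\eta/\tau}}.
\]
For constant attention, this holds for all $2\le\ell<s<v$ with $\tau=(\ell-1)/(s-1)$.

\smallskip\noindent
(c) For any $3\le\ell<s$, there are models as in (b), over sufficiently large vocabularies, with $\kappa=1$, with $\eta$ arbitrarily small, and with a gap at length $s$ arbitrarily close to $C\sqrt{(\ell-2)/(s-2)}$.
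\end{theorem}

The proof is in Appendix~\ref{app:norm}. To see the effect of normalization, take constant attention, $\ell=2$ and $\eta\le1/s$. The margin is then at least $C/\sqrt{(\kappa^2+1)(s-1)}$. Without normalization, the gap of an earlier token is exactly $2/s$ times its gap at length 2, by \eqref{eq:constant} below. The guarantee thus improves once $s$ is large compared with $\kappa^2$.

\section{Conclusion}

The dimension $v-1$ is necessary for the Set Complement Task in a single attention layer, whatever its heads attend to. The number of heads determines how long the inputs must be before success on them carries over: $H+1$ for uniformity, and $H+2$ for the margin of a balanced model. The margin then decays with exponent 1 for one head and 2 for several, and with exponent $1/2$ for one normalized, well-conditioned head.

Some questions remain. We have not determined the best constant in Theorem~\ref{thm:main}(b), the best dependence on $H$ in part (d), or the best error terms in parts (d) and (e). Theorem~\ref{thm:norm} covers one head with exact ties. We also make no claim that training produces balanced or well-conditioned models.

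\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The bound on the value dimension compares the inputs $(t,q)$ and $(q,t)$. Each head displaces the logits in opposite directions on these two inputs. The next lemma turns this sign information into a dimension count.

\begin{lemma}\label{lem:sign}
Let $\omega=1/(7v)$. For all distinct $t,q\in\V$, let
\[
\y^{tq}=-\e_t+\nu_{tq}\e_q+\mathbf n^{tq},
\qquad\nu_{tq}\in\R,\quad\|\mathbf n^{tq}\|_\infty\le\omega.
\]
Let $\lambda,\phi\in\mathbf 1^\perp$ with $\lambda\ne0$. Suppose that $\langle\lambda,\y^{tq}\rangle=0$ and $\langle\phi,\y^{tq}\rangle\langle\phi,\y^{qt}\rangle\le0$ for all $t\ne q$. Then $\phi$ is a multiple of $\lambda$.
\end{lemma}

\begin{proof}
Let $\V_+$ and $\V_-$ be the sets on which $\lambda$ is positive and negative. Scale $\lambda$ so that its sums over them are $1$ and $-1$. Choose $k$ with $\lambda_k\ge1/|\V_+|$. For $t\notin\V_+$, the equation $\langle\lambda,\y^{kt}\rangle=0$ gives
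\[
\nu_{kt}\lambda_t\ge\lambda_k-2\omega\ge\frac5{7|\V_+|}.
\]
Thus $\V=\V_+\cup\V_-$, and for $t\in\V_-$ we have $\nu_{kt}<0$ and $1/|\nu_{kt}|\le\frac75|\V_+||\lambda_t|$.

Choose $\psi\in\phi+\R\lambda$ with $\psi_k=0$. It has the same inner products with the $\y^{tq}$ as $\phi$. For $t\in\V_-$, the numbers
\[
\langle\psi,\y^{tk}\rangle=-\psi_t+\langle\psi,\mathbf n^{tk}\rangle,
\qquad
\langle\psi,\y^{kt}\rangle=-|\nu_{kt}|\psi_t+\langle\psi,\mathbf n^{kt}\rangle
\]
therefore have a nonpositive product. This forces $|\psi_t|\le\omega\|\psi\|_1\max\{1,1/|\nu_{kt}|\}$, since otherwise both would be nonzero with the sign of $-\psi_t$. Summing over $\V_-$, we get
\[
a:=\sum_{t\in\V_-}|\psi_t|
\le\omega\|\psi\|_1\Bigl(|\V_-|+\frac75|\V_+|\Bigr)\le\frac{\|\psi\|_1}5.
\]
The same argument for $-\lambda$ gives $\psi'\in\phi+\R\lambda$ with $b:=\sum_{t\in\V_+}|\psi'_t|\le\|\psi'\|_1/5$.

Write $\psi-\psi'=c\lambda$. Summing over $\V_+$ and using $\psi\perp\mathbf 1$, we find
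\[
c=-\sum_{t\in\V_-}\psi_t-\sum_{t\in\V_+}\psi'_t,
\qquad\text{so}\qquad|c|\le a+b.
\]
Both $\|\psi\|_1$ and $\|\psi'\|_1$ are at most $a+b+|c|\le2(a+b)$. Hence $a+b\le\frac45(a+b)$. It follows that $a+b=0$, and so $\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (a) and (b), we shift each logit vector by a multiple of $\mathbf 1$ so that its least absent entry is $0$. Its absent entries then lie in $[0,\delta]$, and its present entries are less than $-C$.

\medskip\noindent
(a) The rows of $\B+\sum_h\D^h$ are the vectors $f((t))$. If the rank is at most $v-2$, then some $\lambda\ne0$ is orthogonal to all of them and to $\mathbf 1$. After changing sign and scaling, we may assume that $\lambda$ has at most $m=\lfloor v/2\rfloor$ positive entries, and that they sum to $1$. Choose $k$ with $\lambda_k\ge1/m$. Then
\[
0=\langle\lambda,f((k))\rangle<-C\lambda_k+\delta(1-\lambda_k)\le\frac{(m-1)\delta-C}m\le0,
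\]
which is impossible. The matrix factors through $\U$, so its rank is at most $d$.

\medskip\noindent
(b) Let $t\ne q$. After the shifts, entry $t$ of $f((t,q))-f((q))$ is less than $-C$, and the entries outside $\{t,q\}$ lie in $[-\delta,\delta]$. Dividing by the absolute value of entry $t$ gives a vector $\y^{tq}$ of the form in Lemma~\ref{lem:sign}. By \eqref{eq:model},
\begin{equation}\label{eq:opposite}
\y^{tq}\equiv\sum_hc^h_{tq}\bigl(\D^h_t-\D^h_q\bigr)\qquad\text{with all }c^h_{tq}>0.
\end{equation}
As $\y^{tq}\not\equiv0$, some $\D^h$ is nonzero, say $\D^1$.

Suppose that $\sum_h\rank\D^h\le v-2$. Then some $\lambda\ne0$ is orthogonal to $\mathbf 1$ and to the rows of every $\D^h$. Moreover, $\sum_{h\ge2}\rank\D^h\le v-3$. So the vectors orthogonal to $\mathbf 1$ and to the rows of $\D^2,\dots,\D^H$ form a space of dimension at least 2. Choose $\phi$ in this space that is not a multiple of $\lambda$. By \eqref{eq:opposite}, we have $\langle\lambda,\y^{tq}\rangle=0$ and
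\[
\langle\phi,\y^{tq}\rangle\langle\phi,\y^{qt}\rangle
=-c^1_{tq}c^1_{qt}\langle\phi,\D^1_t-\D^1_q\rangle^2\le0.
\]
This contradicts Lemma~\ref{lem:sign}. Finally, $\rank\D^h\le d_v^h$.

\medskip
For the remaining parts, fix an input of length $s$ with last token $q$ and set of tokens $S$. Fix also $u\notin S$ and $t\ne u$. Put $b=\nabla_{ut}\B_q$, $g_r^h=\nabla_{ut}\D^h_r$ and $a_r^h=a^h_{q,r}$. For $q\in T\subseteq S$, let
\[
g(T)=\nabla_{ut}f_q(T)=b+\sum_h\frac1{Z_h(T)}\sum_{r\in T}a^h_rg^h_r.
\]

\noindent
(c) Let $t\notin S$. The function
\[
P(T)=g(T)\prod_h\frac{Z_h(T)}{Z_h(S)}
\]
is a polynomial of degree at most $H$ in the indicators of the events $r\in T$, for $r\in S\setminus\{q\}$. Let $T$ be uniform among the $j$-element subsets of $S$ that contain $q$. A product of $i$ distinct indicators has expectation
\[
\frac{(j-1)\cdots(j-i)}{(s-1)\cdots(s-i)}.
\]
Hence there is a polynomial $p$ of degree at most $H$ with $\E P(T)=p(j)$ for $1\le j\le s$. Since $0<Z_h(T)\le Z_h(S)$, we have $|p(j)|\le\delta$ for $j=1,\dots,\ell$. Therefore $|g(S)|=|p(s)|\le\Lambda_H(\ell,s)\delta$. This includes the case $\delta=0$, where $p$ has more than $H$ roots and vanishes.

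\medskip\noindent
(d) Let $t\in S$. Choose an earlier token $t'$, with $t'=t$ if $t\ne q$. For each head $h$, select the $\lfloor(\ell-2)/H\rfloor$ tokens $r\in S\setminus\{q,t'\}$ with the largest weights $a^h_r$. They carry at least a fraction $\tau$ of that head's weight on $S\setminus\{q,t'\}$. Let $T\subseteq S$ be a set of size $\ell$ that contains $q$, $t'$ and all selected tokens. Then for all $h$,
\begin{equation}\label{eq:heavy}
Z_h(T)\ge\tau Z_h(S),\qquad Z_h(T\setminus\{t'\})\ge\tau Z_h(S\setminus\{t'\}).
\end{equation}

Suppose first that $t\ne q$. For $\{q,t\}\subseteq X\subseteq S$, put
\[
M_h(X)=\sum_{r\in X\setminus\{t\}}a^h_r\,(g^h_t-g^h_r).
\]
By \eqref{B1}, we have $M_h(S)\ge M_h(T)\ge0$. Head $h$ contributes $g^h_t-M_h(X)/Z_h(X)$ to $g(X)$, and $g^h_t-M_h(X)/Z_h(X\setminus\{t\})$ to $g(X\setminus\{t\})$. Subtracting,
\[
g(X)-g(X\setminus\{t\})=\sum_h\frac{a^h_t\,M_h(X)}{Z_h(X)\,Z_h(X\setminus\{t\})}.
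\]
Comparing $X=S$ with $X=T$ term by term, and using \eqref{eq:heavy}, we obtain
\[
g(S)-g(S\setminus\{t\})\ge\tau^2\bigl(g(T)-g(T\setminus\{t\})\bigr)>\tau^2(C-\delta).
\]
Both $u$ and $t$ are absent from $S\setminus\{t\}$. Thus $g(S\setminus\{t\})\ge-\Lambda_H(\ell,s-1)\delta$, by (c) if $s-1>\ell$, and by hypothesis if $s-1=\ell$. This proves the claim for earlier tokens.

Now let $t=q$, and put $m_h=\min_{r\in S\setminus\{q\}}g^h_r$. For $q\in X\subseteq S$, we have
\[
g(X)=\Bigl(b+\sum_hm_h\Bigr)+\sum_h\frac1{Z_h(X)}\sum_{r\in X}a^h_r(g^h_r-m_h).
\]
The first bracket is nonnegative by \eqref{B2}. Each $g^h_r-m_h$ is nonnegative, by definition for $r\ne q$ and by \eqref{B1} for $r=q$. So \eqref{eq:heavy} gives $g(S)\ge\tau g(T)>\tau C$, which is at least the claimed margin.

\medskip\noindent
(e) Let $t\in S$. Define the additive set function $N(X)=\sum_{r\in X}a_r(b+g_r)$, so that $N(X)=Z(X)g(X)$ whenever $q\in X$.

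Suppose that $\ell\ge3$, and choose $t'$ as in (d). Let $Y=S\setminus\{q,t'\}$, let $Y'$ be a uniformly random subset of $Y$ of size $\ell-2$, and let $T=\{q,t'\}\cup Y'$. Each element of $Y$ lies in $Y'$ with probability $\tau$. Thus $\E Z(T)\ge\tau Z(S)$. By hypothesis, $N(T)>CZ(T)$.

If $t=q$, then \eqref{B2} gives $N(S)\ge N(T)$, and taking expectations yields $g(S)>\tau C$. If $t\ne q$, the bound on the spread gives
\[
N(Y')=N(T\setminus\{t\})-N(\{q\})\ge-2\delta Z(T).
\]
Since $\E N(Y')=\tau N(Y)$, it follows that
\[
N(S)=\E N(T)+\frac{1-\tau}\tau\,\E N(Y')
>\Bigl(C-2\delta\,\frac{1-\tau}\tau\Bigr)\E Z(T)
\ge\bigl(\tau C-2(1-\tau)\delta\bigr)Z(S).
\]
The last step uses that the claimed margin is nonnegative.

Finally, suppose that $\ell=2$ and attention is constant, so $Z(X)=|X|$. If $t=q$, then \eqref{B2} gives $N(S)\ge N(\{q,r\})>2C$ for any earlier token $r$. If $t\ne q$, additivity gives
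\begin{equation}\label{eq:constant}
s\,g(S)=2g(\{q,t\})+\sum_{r\in S\setminus\{q,t\}}\bigl(2g(\{q,r\})-g(\{q\})\bigr).
\end{equation}
The first term exceeds $2C$, and each summand has absolute value at most $3\delta$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:Lambda}]
The lower bound comes from $p(x)=((x-1)/(\ell-1))^H$. For the upper bound, let $m=\lfloor(\ell-1)/H\rfloor$, so that $mH\ge(\ell-1)/2$. Lagrange interpolation at $1,1+m,\dots,1+Hm$ gives
\[
|p(s)|\le\sum_{i=0}^H\frac{(s-1)^H}{m^H\,i!\,(H-i)!}
=\frac{(2(s-1)/m)^H}{H!}
\le\Bigl(\frac{2e(s-1)}{mH}\Bigr)^H
\le\Bigl(4e\,\frac{s-1}{\ell-1}\Bigr)^H.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Attention weights that are not specified equal $1$. We write $j=|S|$, and $\J$ for the matrix whose only nonzero entry is a $1$ in position $(1,2)$. The \emph{share} of a present token $r$ in head $h$ is $a^h_{q,r}/Z_h(S)$.

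\begin{proof}
(a) Split $\V$ into two blocks of sizes $m=\lfloor v/2\rfloor$ and $v-m$. Let $\mathbf M$ be the orthogonal projection onto the vectors that sum to zero on each block. It has rank $v-2$, and $\mathbf M_t=\e_t-\mathbf 1_X/|X|$, where $X$ is the block of $t$. Factor $-\frac{m\delta}2\mathbf M=\mathbf E\U$ with $d=v-2$, and take $\W_V=\W_O=\I$ and $\W_Q=\W_K=\mathbf 0$. Then $\B=\D=-\frac{m\delta}2\mathbf M$, and
\[
f((q))=-m\delta\,\mathbf M_q,\qquad
f((t,q))=-m\delta\bigl(\tfrac34\mathbf M_q+\tfrac14\mathbf M_t\bigr).
\]
In both cases the absent entries lie in $[0,\delta]$. The present entries are at most $-(m-1)\delta$ in the first case, and at most $-(m/4-1)\delta$ in the second.

\medskip\noindent
(b) Let $p$ be a polynomial of degree at most $H$, and let $0<\rho_1<\dots<\rho_H$. Partial fractions give
\[
\varphi(j):=p(j)\prod_h\frac{\rho_h}{\rho_h+j-1}=c_0+\sum_{h=1}^H\frac{c_h\rho_h}{\rho_h+j-1},
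\qquad
c_h=p(1-\rho_h)\prod_{i\ne h}\frac{\rho_i}{\rho_i-\rho_h}\quad(h\ge1).
\]
Take $\B=c_0\J$, $\D^1=c_1\J-w\I$, and $\D^h=c_h\J$ for $h\ge2$. Given $x_1,\dots,x_H\in(0,2)$, set
\[
a^h_{1,1}=\rho_h,\qquad a^h_{q,1}=x_h,\qquad a^h_{q,q}=2-x_h\qquad(q\ne1).
\]
The term $-w\I$ lowers every present logit and changes no absent one. So for large $w$, the model has margin $C$ at all lengths. The other terms affect only the logit of token 2. They add $\varphi(j)$ to it if $q=1$, they add $\sum_hc_hx_h/j$ if $1$ is an earlier token, and they add $0$ if $1$ is absent.

For the first claim, let $p$ be $\delta$ times a polynomial that attains $\Lambda_H(\ell,s)$. For $j\le\ell$, we have $|\varphi(j)|\le|p(j)|\le\delta$. Choose the $x_h$ so small that $|\sum_hc_hx_h|\le\delta$. The model then has precision $(C,\delta)$ up to length $\ell$. On an input of length $s$ that ends in 1 and omits 2, the spread is $|\varphi(s)|$. This tends to $\Lambda_H(\ell,s)\delta$ as $\rho_1\to\infty$.

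For the second claim, let $p(j)=K\prod_{i=1}^H(j-i)$ with $K>0$. The numbers $p(1-\rho_h)$ all have the same sign, so $c_1,\dots,c_H$ alternate in sign. If $H\ge2$, we can therefore choose the $x_h$ with $\sum_hc_hx_h=0$. If $H=1$, inputs of length at most $H$ have no earlier token. In either case, the spread is $0$ up to length $H$. At length $H+1$ it is at least $\varphi(H+1)$, which tends to infinity with $K$.

\medskip\noindent
(c) Take $\B=-C\I$ and $\D^h=-w\I$, where $w=(H+2)C$. Set $a^h_{v,h}=K\ge1$ for each $h$. By Example~\ref{ex:balanced}, the model is balanced and has spread $0$. The gaps of the last token exceed $C$.

Let $t$ be an earlier token of an input of length at most $H+1$. We claim that its share in some head is at least $1/(H+1)$, so that its gaps exceed $C$. If $q\ne v$, all heads are uniform. If $q=v$ and $t\le H$, we can use head $t$. If $q=v$ and $t>H$, then some token $h\le H$ is absent, and head $h$ is uniform. This proves the claim.

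On the input $(1,\dots,H+1,v)$, the gap of token $H+1$ is $Hw/(K+H+1)$. It tends to $0$ as $K\to\infty$.

\medskip\noindent
(d) Let $0<\xi<1$. For $H=1$, take $\B=-C\I$, $\D=-w\I$ and
\begin{equation}\label{eq:xi}
a_{1,1}=a_{1,2}=\xi.
\end{equation}
This model is balanced and has spread $0$, and the gaps of the last token exceed $C$. At length $j\ge2$, the least gap of an earlier token is $w\xi/(2\xi+j-2)$. Choose $w$ so that this is just above $C$ at $j=\ell$, and let $\xi\to0$.

For $H=2$, take
\[
\B=-\beta\I,\qquad\D^1=w(\J+\e_2^T\e_2-\I),\qquad\D^2=-w(\J+\I),\qquad a^2_{1,2}=\xi.
\]
For large $\beta$, condition \eqref{B2} holds and the gaps of the last token exceed $C$. To check \eqref{B1}, let $t,r,u$ be distinct. In head 1 we have $\nabla_{ut}\D^1_t\ge w\ge\nabla_{ut}\D^1_r$ if $t\ne2$, and $\nabla_{ut}\D^1_t=0\ge\nabla_{ut}\D^1_r$ if $t=2$. In head 2 we have $\nabla_{ut}\D^2_t=w\ge\nabla_{ut}\D^2_r$ if $t\ne1$, and $\nabla_{ut}\D^2_t\ge0=\nabla_{ut}\D^2_r$ if $t=1$.

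Unless $q=1$ and $2\in S$, both heads are uniform and the two terms in $\J$ cancel. Hence every absent logit is always $0$. If $q=1$ and $2\in S$, the gap of token 2 is
\[
w\Bigl(\frac{1+\xi}{j-1+\xi}-\frac1j\Bigr)\ge\frac w{j(j-1)},
\]
with equality in the limit $\xi\to0$. Every other gap of an earlier token is at least $w/j$. Take $w$ just above $\ell(\ell-1)C$, and let $\xi\to0$. For $H>2$, add heads with $\D^h=\mathbf 0$.

\medskip\noindent
(e) For one head, take $\D=-w\I$ and $\B=\frac w{\ell+1}\I$. Earlier tokens have gap $w/j$, and the last token has gap $w/j-w/(\ell+1)$.

For two heads, take $\D^1=-(\ell+1)w\I$, $\D^2=(\ell+2)w\I$, $\B=-\beta\I$, and $a^2_{q,q}=2$ for all $q$. Earlier tokens have gap
\[
w\Bigl(\frac{\ell+1}j-\frac{\ell+2}{j+1}\Bigr)=\frac{w(\ell+1-j)}{j(j+1)}.
\]
Both models have spread $0$ and satisfy the stated balance condition. They have margin $C$ up to length $\ell$ once $w$, and then $\beta$, is large enough. Both have a zero gap at $j=\ell+1$.
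\end{proof}

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

\begin{proof}
(a) Fix four distinct tokens $q,t,u,x$. We have $\nabla_{ut}f((t,q))>C$ and $\nabla_{ut}f((q))=0$, so $\z_t\ne\z_q$. Define
\[
\z(\alpha)=(1-\alpha)\z_q+\alpha\z_t,\qquad
L(\alpha)=\nabla_{ux}\bigl(\z(\alpha)\U'\bigr),\qquad
Q(\alpha)=\|\z(\alpha)\|^2+\epsilon,
\]
and let $\psi=L/\sqrt Q$. Here $L$ is affine, and $Q$ is a polynomial of degree 2 without real roots. The spread is zero on $(q)$, $(t,q)$, $(t)$ and $(q,t)$. So there are $\alpha_1,\alpha_2\in(0,1)$ with
\begin{equation}\label{eq:levels}
\psi(0)=\psi(\alpha_1)=-\nabla_{ux}\B_q,\qquad
\psi(1)=\psi(\alpha_2)=-\nabla_{ux}\B_t.
\end{equation}

Suppose that $\psi$ is not constant. The quadratic terms cancel in $2Q^{3/2}\psi'=2L'Q-LQ'$, so $\psi$ has at most one critical point. By \eqref{eq:levels}, it is not strictly monotone on $[0,1]$. After replacing $\psi$ by $-\psi$ if necessary, it therefore strictly increases and then strictly decreases on $[0,1]$. Thus $\psi>\min\{\psi(0),\psi(1)\}$ on $(0,1)$. But one of $\psi(\alpha_1)$ and $\psi(\alpha_2)$ equals this minimum, which is a contradiction.

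So $\psi$ is a constant $c$, and $L^2=c^2Q$. If $c\ne0$, then $L$ has degree 1 and its root is a root of $Q$. Hence $c=0$ and $L=0$, which gives $\nabla_{ux}\D_t=\nabla_{ux}\B_t=0$. Since $v\ge4$, this holds for all distinct $t,u,x$. Thus $\D_t\equiv-w_t\e_t$ and $\B_t\equiv-\beta_t\e_t$ for some real $w_t,\beta_t$.

With $y_r=a_{q,r}w_r$, formula \eqref{eq:norm} now reads
\begin{equation}\label{eq:normal form}
f_q(S)\equiv-\beta_q\e_q-\frac1{R(S)}\sum_{r\in S}y_r\e_r,
\qquad
R(S)=\biggl(\Bigl\|\sum_{r\in S}a_{q,r}\z_r\Bigr\|^2+\epsilon Z(S)^2\biggr)^{1/2}.
\end{equation}
So the spread is always $0$, and the margin on $(t,q)$ shows that $w_t>0$. The matrix $\D\Pi=-\diag(w)\Pi$ has rank $v-1$. The span of the $\z_t$ thus has dimension at least $v-1$, which gives $d,d_v\ge v-1$. If $d_v=v-1$, then $\z\mapsto\z\U'\Pi$ is injective on this span, so $\sigma_->0$.

\medskip\noindent
(b) Condition \eqref{B2} now says that $\beta_q\ge0$ for all $q$. Fix an input of length $s$, with last token $q$ and set of tokens $S$, and fix $t\in S$. Choose a two-element set $K\subseteq S$ that contains $q$ and $t$. Let $T$ be uniform among the sets of size $\ell$ with $K\subseteq T\subseteq S$. Each element of $S\setminus K$ lies in $T$ with probability $\tau$, and each pair of such elements with probability at most $\tau$.

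Consider
\[
V(T)=\Bigl\|\sum_{r\in T}a_{q,r}\z_r\U'\Pi\Bigr\|^2
=\sum_{r\in T}y_r^2-\frac1v\Bigl(\sum_{r\in T}y_r\Bigr)^2.
\]
Write it as a multilinear polynomial in the indicators of $r\in T$, for $r\in S\setminus K$. Its constant term is $V(K)\ge0$, and its quadratic coefficients $-2y_ry_{r'}/v$ are negative. Therefore
\[
\E V(T)\ge V(K)+\tau\bigl(V(S)-V(K)\bigr)\ge\tau V(S).
\]
Also $\E[Z(T)^2]\ge(\E Z(T))^2\ge\tau^2Z(S)^2$. By the definitions of $\sigma_+$ and $\eta$, we have $V(T)\le\sigma_+^2R(T)^2$ and $\epsilon Z(T)^2\le\eta R(T)^2$. Together these give
\[
R(S)^2\le\frac{V(S)}{\sigma_-^2}+\epsilon Z(S)^2\le\Gamma\,\E[R(T)^2],
\qquad\Gamma=\frac{\kappa^2}\tau+\frac\eta{\tau^2}\ge1.
\]
So some $T$ satisfies $R(S)\le\sqrt\Gamma\,R(T)$. By \eqref{eq:normal form} and $\beta_q\ge0$, the gap of $t$ in $f_q(S)$ is at least $\Gamma^{-1/2}$ times its gap in $f_q(T)$. It thus exceeds $C/\sqrt\Gamma$, as claimed.

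If attention is constant, then $R$ and the $y_r$ do not depend on the last token. We can then take $K=\{t\}$, which gives $\tau=(\ell-1)/(s-1)$. We order the resulting set $T$ so that $t$ is last exactly when $t=q$, and conclude in the same way.

\medskip\noindent
(c) Take $d=v$, $\mathbf E=\I$, $\U=-C\I$ and $\W_V\W_O=\Pi$. Choose a scalar gain so that $\U'=-w\I$, and use the attention \eqref{eq:xi}. Then $\kappa=1$, condition \eqref{B2} holds, the spread is $0$, and the gaps of the last token exceed $C$. Moreover, $\eta\to0$ as $\epsilon\to0$.

Let $\epsilon\to0$ and then $v\to\infty$. By \eqref{eq:normal form}, at each fixed length $j\ge2$ the least gap of an earlier token tends to
\[
\frac{w\xi}{\sqrt{2\xi^2+j-2}},
\]
the limit being attained by token 2 when $q=1$. This expression decreases with $j$. Choose $w$ so that it is just above $C$ at $j=\ell$. The model then has precision $(C,0)$ up to length $\ell$ for large $v$ and small $\epsilon$. Letting $\xi\to0$ brings the value at $j=s$ arbitrarily close to $C\sqrt{(\ell-2)/(s-2)}$.
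\end{proof}

\end{document}
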